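\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\Pr}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rk}{rk}

\title{\bf A Logarithmic Barrier for Label-Invariant Kernel Regression\\ on Mixed Logit Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods are applied to rankings in the hope of exploiting latent structure among the $p!$ possible preferences. We show that, under a standard model of such structure, they can exploit little of it. Let $n$ rankings come from a mixed logit with bounded analytic utilities and a latent type of fixed dimension, with $\log n\le c\sqrt p$. Fix any kernel that is invariant to relabeling the alternatives. With high probability, for every ridge penalty including zero, the kernel ridge regression fit averaged within types is close to a polynomial of degree $O(\log n\log^2p)$ in the type. Suppose also that utilities are linear, types are identified, and $n^a\le p\le n$. Then the worst case error over Lipschitz effects is at least of order $1/\log^3n$, as is the width of any band around the fit that covers the truth. The Mallows kernel attains error $1/\log n$. In the same setting, an estimator that compares students through third parties converges at a polynomial rate and yields a confidence band of polynomially small width over all $p!$ rankings. The main tool is a bound, free of $p$, on the convolution norm of a random utility law with complex parameters.
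\end{abstract}

\section{Introduction and related work}

A student who ranks $p$ schools reports one of $p!$ possible preferences. Singh and Vijaykumar \cite{SV} propose to regress outcomes on such reports by kernel ridge regression (KRR), and they develop uniform confidence bands for it. Their motivation is that preferences are governed by a few latent factors, which a kernel should be able to exploit without a choice model. They express this idea through spectral decay and a source condition, and they note that for preference data an analytic justification of spectral decay may be unavailable.

We ask whether the idea is correct when the latent factors are really there. Our model is the mixed logit \cite{MT}, which is also the model behind the semi-synthetic data in \cite{SV}. Each student has a type $\theta$ of fixed dimension $d$. Her utility for a school is a function of $\theta$ plus an independent shock, and her expected outcome is $g(\theta)$. A long ranking reveals $\theta$ to within $p^{-1/2}$. One would therefore expect a well chosen kernel to learn a Lipschitz $g$ at a rate near $n^{-1/(d+2)}$.

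Our main result is that no label-invariant kernel does so, however it is regularized. With bounded analytic utilities and $\log n\le c\sqrt p$, KRR can do essentially no better than a polynomial of degree $O(\log n\log^2p)$ in $\theta$ (Theorem~\ref{thm:main}). Table~\ref{tab} shows the consequences. Label invariance means that the kernel does not use the names of the schools. It holds for the Kendall, Mallows, Spearman and diffusion kernels of the literature on rankings \cite{KB,JV,Mania,Bachoc}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Estimator & Error & Result\\
\hline
KRR, any label-invariant kernel and penalty & $\ge c/\log^3n$ in $L^2$ & Corollary~\ref{cor:lower}\\
KRR, tuned Mallows kernel & $\le C/\log n$ in $L^2$ & Proposition~\ref{prop:mallows}\\
Algorithm~\ref{alg}, point estimate & $\le Cb$ in $L^2$ & Theorem~\ref{thm:band}(a)\\
Algorithm~\ref{alg}, band & $\le C\sqrt b$ at all $p!$ rankings & Theorem~\ref{thm:band}(b)\\
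\hline
\end{tabular}
\caption{Worst case error over Lipschitz $g$ under Assumptions~\ref{as:logit} and~\ref{as:id}, for large $n$ and $n^a\le p\le n$ with fixed $a>0$. Here $b=(\log n/n)^{1/(d+2)}+(\log n/p)^{1/2}$.}
\label{tab}
\end{table}

The cause is the shocks. Two students of the same type disagree on a constant share of pairwise comparisons, while each agrees perfectly with herself. A kernel sharp enough to separate nearby types is then dominated by its diagonal, which acts as a ridge penalty that cannot be turned off.

To prove this for all label-invariant kernels at once, we study convolution with the law of a ranking on the symmetric group. We show that its operator norm remains bounded, independently of $p$, when the utility densities receive a small complex perturbation that preserves their marginals (Proposition~\ref{prop:complex}). The total variation of the perturbed law can be exponentially large, so the bound depends on cancellation. A second argument shows that the sample itself controls the relevant norm of the fit, even with no penalty.

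The barrier is specific to the method. We give a procedure that also ignores school names and characteristics, but treats two students as similar when they relate to all \emph{other} students in the same way. Under the assumptions of Table~\ref{tab} it has polynomial error, and it provides a band over all rankings without any search over rankings.

Several earlier results are related. Mania et al.\ \cite{Mania} analyze the Fourier transforms of the Kendall and Mallows kernels and prove that the latter is universal. Smale and Zhou \cite{SZ} show that a fixed analytic kernel approximates finitely smooth functions only logarithmically in the RKHS norm. That obstacle can be avoided by changing the kernel, whereas ours applies to the whole invariant class. Polynomial barriers for rotation-invariant kernels are known for Euclidean covariates of growing effective dimension \cite{GMMM,DWY}, and El Karoui \cite{EK} describes how high dimensional noise changes a kernel matrix. Arguments that count nearly orthogonal targets under one design (e.g.\ \cite{KMS}) apply to all estimators that are linear in the outcomes. They cannot give our separation, since our own estimator is linear in the outcomes. We know of no earlier lower bound for general kernels on rankings generated by random utility.

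We borrow three ideas. The permanent estimate in the proof of Proposition~\ref{prop:complex} is that of Han and Niles-Weed \cite{HNW}, who use it for permutation mixtures. Reducing a norm bound to polynomial approximation is familiar from communication complexity \cite{Sherstov}. Comparison through third parties comes from neighborhood smoothing for networks \cite{ZLZ} and has been used in nonlinear factor models \cite{Feng}.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} states the barrier and the procedure that avoids it. Section~\ref{sec:tools} states the underlying inequalities. The appendices contain the proofs.

\section{Model and assumptions}\label{sec:model}

Let $S$ be the group of permutations of $\{1,\dots,p\}$. For $x\in S$, $x(j)$ is the rank of school $j$, with rank $1$ the best. Relabeling the schools by $\sigma\in S$ turns $x$ into the composition $x\sigma$. We observe i.i.d.\ copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)\in S\times[-1,1]$, with $n\ge3$ and $p\ge2$. We write $P$ for the law of $X$, $\|h\|_P^2=\E h(X)^2$, and $f_0(x)=\E(Y\mid X=x)$.

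The letters $c$ and $C$ denote positive constants that may change between appearances. They depend only on the parameters $d$ and $V$ below, and never on $n$, $p$ or the kernel.

\subsection{Previous work: Kernels on rankings}

A positive semidefinite kernel $k$ on $S$ is \emph{label-invariant} if $k(x\sigma,x'\sigma)=k(x,x')$ for all $x,x',\sigma$. Its diagonal is then a constant $\kappa^2$. We write $H$ for its reproducing kernel Hilbert space (RKHS) and $k_x=k(x,\cdot)$.

\begin{example}[Mallows kernel]\label{ex:mallows}
Let $\phi(x)=\binom p2^{-1/2}(\sgn\{x(l)-x(j)\})_{j<l}$, a unit vector. The Mallows kernel is $k_\gamma(x,x')=\exp[-\gamma\{1-\phi(x)^\top\phi(x')\}]$ for $\gamma>0$. It is a product over pairs of factors $s+t\phi_{jl}(x)\phi_{jl}(x')$, with common $s,t\ge0$. Expanding by degree writes every $k_\gamma$ as a nonnegative combination of the same $\binom p2+1$ label-invariant kernels.
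\end{example}

With $\mathbf K=\{k(X_i,X_l)\}_{i,l\le n}$ and $\mathbf Y=(Y_i)_{i\le n}$, KRR is $\hat f=\sum_i\beta_ik_{X_i}$ with $\beta=(\mathbf K+n\lambda I)^{-1}\mathbf Y$. A pseudoinverse is used when $\lambda=0$. We treat a larger class of estimators.

\begin{definition}[Kernel estimator]\label{def:est}
A \emph{dictionary} is a nonrandom list of at most $n^2$ label-invariant kernels. A \emph{kernel expansion} is a function $\sum_{i\le n}\beta_ik_{X_i}$, where $k$ is a nonnegative combination of kernels in the dictionary. A \emph{kernel estimator} is a kernel expansion $\hat f$, selected from the data in any way, with $\max_i|\hat f(X_i)|\le n$.
\end{definition}

KRR qualifies for every data dependent $\lambda\ge0$, because its vector of fitted values has Euclidean norm at most $\sqrt n$. The same is true of gradient flow and spectral cutoff. When $p\le n$, a single dictionary covers every data dependent Mallows bandwidth.

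\subsection{Goal: Polynomial rates with many alternatives}

For fixed $p$, even the saturated regression is consistent. A method overcomes the size of $S$ only if its guarantees remain useful as $p$ grows. We therefore look for estimation errors, and widths of uniform confidence bands for $f_0$, that decay as a power of $n$ when $p$ is a power of $n$.

\subsection{Main assumption: Mixed logit preferences}

\begin{assumption}[Mixed logit]\label{as:logit}
A latent type $\theta$ has an arbitrary law $\mu$ on $\Theta=[-1,1]^d$. The ranking $X$ orders the utilities $v_j(\theta)+\epsilon_j$, where the $\epsilon_j$ are i.i.d.\ standard Gumbel and independent of $\theta$. For some $V\ge1$, each $v_j$ is holomorphic and bounded by $V$ on the $(1/V)$-neighborhood of $\Theta$ in $\mathbb C^d$, and real at real points.
\end{assumption}

The bound on utilities means that the shocks are not negligible. For $h:S\to\R$, define its average within types by
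\[
\bar h(\theta)=\E\{h(X)\mid\theta\}.
\]
For $g:\Theta\to\R$, let $e_N(g)$ be the distance in $L^2(\mu)$ from $g$ to the polynomials of degree at most $N$ in each coordinate.

\subsection{Additional assumption: Identified types}

Theorem~\ref{thm:main} needs only Assumption~\ref{as:logit}. To turn it into rates, we specialize to random coefficients.

\begin{assumption}[Linear utilities and identified types]\label{as:id}
Utilities are $v_j(\theta)=a_j+z_j^\top\theta$, with $p^{-1}\sum_j(z_j-\bar z)(z_j-\bar z)^\top\succeq I/V$, where $\bar z$ is the mean of the $z_j$. The law $\mu$ has a density with values in $[1/V,V]$. Outcomes satisfy $\E(Y\mid\theta,X)=g(\theta)$.
\end{assumption}

The analyst observes neither the types nor the $(a_j,z_j)$. In a study of match effects, $Y$ is a rescaled inverse propensity weighted outcome and $g(\theta)$ is the effect of a school sector on students of type $\theta$.

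\section{Estimation and confidence bands with preference data}\label{sec:main}

\subsection{Main result: Kernel estimators behave like low degree polynomials}

\begin{theorem}[Logarithmic barrier]\label{thm:main}
Suppose Assumption~\ref{as:logit} holds and $\log n\le c\sqrt p$. Fix a dictionary, and let $N=\lceil C\log n\,\log^2p\rceil$. With probability at least $1-1/n$ over $X_1,\dots,X_n$, every kernel expansion $h$ satisfies
\[
e_N(\bar h)\le\frac2p\Big\{\|h\|_P+\frac1n\max_i|h(X_i)|\Big\}.
\]
\end{theorem}

The event does not involve the outcomes, and the bound holds for all coefficients at once. It therefore covers tuning by an oracle who knows $f_0$.

\begin{corollary}[Error and band width]\label{cor:lower}
Suppose Assumptions~\ref{as:logit} and~\ref{as:id} hold and $\log n\le c\sqrt p/\log^2p$. On the event of Theorem~\ref{thm:main}, every kernel estimator satisfies the following.
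\begin{enumerate}
\item[(a)] If $g(\theta)=1\{\theta_1>0\}$, then $\|\hat f-f_0\|_P\ge c/(\sqrt{\log n}\,\log p)$.
\item[(b)] If $g(\theta)=\sin(2\pi N\theta_1)/(2\pi N)$, which is $1$-Lipschitz, then $\|\hat f-f_0\|_P\ge c/(\log n\,\log^2p)$.
\end{enumerate}
If a band $\hat f(x)\pm w(x)$ covers $f_0$ on $S$, then $\|w\|_P$ obeys the same lower bounds. In case (a), every label-invariant kernel with $f_0\in H$ has $\kappa\|f_0\|_H\ge\exp(c\sqrt p/\log p)$.
\end{corollary}

Case (a) is a basic match effect: a student benefits exactly when she has a taste for the first characteristic. The corollary does not contradict \cite{SV}, whose bounds depend on $\kappa\|f_0\|_H$. It shows that for this effect the quantity is superpolynomial in $p$ for every label-invariant kernel.

\subsection{The Mallows kernel nearly attains the barrier}

\begin{proposition}[Upper bound for KRR]\label{prop:mallows}
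Suppose Assumptions~\ref{as:logit} and~\ref{as:id} hold and $g$ is $1$-Lipschitz. KRR with the Mallows kernel, $\gamma=1+c\log n$ and $\lambda=n^{-1/3}$ satisfies
\[
(\E\|\hat f-f_0\|_P^2)^{1/2}\le C(1/\log n+p^{-1/2}).
\]
\end{proposition}

In the range of Corollary~\ref{cor:lower}, the best worst case error of a kernel estimator over Lipschitz effects is thus $1/\log n$, up to a factor of order $\log^2p$.

\subsection{This work: Comparison through third parties}

For vectors in $\R^p$ let $\langle u,u'\rangle_p=p^{-1}\sum_ju_ju'_j$, with norm $|\cdot|_p$. Define the centered ranks, a pairwise logit objective, and the normalized log likelihood of a ranking:
\begin{gather*}
r_j(x)=\frac1p\sum_l\sgn\{x(l)-x(j)\},\qquad
\Psi(v)=\frac1{p^2}\sum_{j,l}\log\cosh\frac{v_j-v_l}2,\\
\ell_x(v)=\frac1p\Big\{\sum_jv_j-\sum_{t=1}^p\log\sum_{j:\,x(j)\ge t}e^{v_j}\Big\}.
\end{gather*}
Under Assumption~\ref{as:logit}, $\Pr(X=x\mid\theta)=\exp[p\,\ell_x\{v(\theta)\}]$.

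\begin{algorithm}\label{alg}
Set $b=(\log n/n)^{1/(d+2)}+(\log n/p)^{1/2}$ and $M=\min(\lceil nb^d\rceil,n-1)$. Given a ranking $x$, put $X_0=x$.
\begin{enumerate}
\item Let $s_{it}=\langle r(X_i),r(X_t)\rangle_p$. For $0\le i\le n$ and $1\le l\le n$ with $l\ne i$, compute
\[
\hat d(i,l)=\max\{|s_{it}-s_{lt}|:1\le t\le n,\ t\ne i,l\}.
\]
\item Let $\mathcal N_i$ contain the $M$ indices $l$ with the smallest $\hat d(i,l)$. Let $\hat g_i$ and $\hat m_i$ be the averages of $Y_l$ and $r(X_l)$ over $\mathcal N_i$. The point estimate is $\tilde f(x)=\hat g_0$.
\item For $1\le i\le n$, let $\hat v_i$ minimize the convex function $\Psi(v)-\langle\hat m_i,v\rangle_p$ over $[-V,V]^p$.
\item The band center is $\check f(x)=\hat g_{i(x)}$, where $i(x)$ maximizes $\ell_x(\hat v_i)$ over $1\le i\le n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Polynomial rates and a uniform band]\label{thm:band}
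Suppose Assumptions~\ref{as:logit} and~\ref{as:id} hold and $g$ is $1$-Lipschitz.
\begin{enumerate}
\item[(a)] $(\E\|\tilde f-f_0\|_P^2)^{1/2}\le Cb$. If $p\ge Cn^{2/(d+2)}$, this is minimax over such $g$ up to a factor $C\sqrt{\log n}$.
\item[(b)] With probability at least $1-1/n$, $|\check f(x)-f_0(x)|\le C\sqrt b$ for all $x\in S$.
\end{enumerate}
\end{theorem}

The band requires knowledge of $d$, $V$ and the Lipschitz bound. We do not claim that its width is optimal. Once steps 1--3 have been run for the sampled students, evaluating it at a ranking takes $O(np)$ operations.

\section{Nonasymptotic inequalities on the symmetric group}\label{sec:tools}

For $Q:S\to\mathbb C$, let $\|Q\|_*$ be the operator norm on $\ell^2(S)$ of the convolution $\psi\mapsto\sum_xQ(x)\psi(x\,\cdot)$. Every irreducible representation occurs in the regular one, so $\|\sum_xQ(x)\rho(x)\|_{\rm op}\le\|Q\|_*$ for every orthogonal representation $\rho$. The dual norm
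\[
\|h\|_A=\sup\Big\{\Big|\sum_xQ(x)h(x)\Big|:\|Q\|_*\le1\Big\}
\]
is the Fourier algebra norm. If $k$ is label-invariant, then $\rho(\sigma)h=h(\cdot\,\sigma)$ is an orthogonal representation on $H$, and $h(x)=\langle\rho(x)h,k_{\rm id}\rangle_H$. Hence
\begin{equation}\label{eq:A}
\|h\|_\infty\le\|h\|_A\le\kappa\|h\|_H .
\end{equation}
A bound in terms of $\|h\|_A$ therefore applies to all label-invariant kernels together.

\subsection{Random utility with complex parameters}

For $u\in[0,1]^p$ with distinct entries, let $\rk(u)\in S$ rank the entries from largest to smallest.

\begin{proposition}[Complex convolution bound]\label{prop:complex}
Let $q_1,\dots,q_p$ be probability densities on $[0,1]$ with $p^{-1}\sum_jq_j=1$, $\int\min_jq_j\ge\delta>0$ and $\int\max_jq_j\le1/\delta$. Let $\tilde q_1,\dots,\tilde q_p$ be complex functions with
\[
\textstyle\int\tilde q_j=1,\qquad p^{-1}\sum_j\tilde q_j=1,\qquad|\tilde q_j-q_j|\le(\delta^2/6)\,q_j .
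\]
For a measurable $F\subseteq[0,1]$, put $Q(x)=\int_{F^p}1\{\rk(u)=x\}\prod_j\tilde q_j(u_j)\,du$. Then $\|Q\|_*\le\exp(2/\delta^3)$.
\end{proposition}

Any model with independent, absolutely continuous utilities can be normalized so that $p^{-1}\sum_jq_j=1$. One applies their average distribution function to each utility, which preserves the ranking. Continuing this normalization to complex types gives the next result.

\begin{theorem}[Smoothing inequality]\label{thm:smooth}
Under Assumption~\ref{as:logit}, for every $h:S\to\R$, integer $N\ge1$ and real $L\ge1$,
\[
e_N(\bar h)\le CL^de^{-cN/L}\|h\|_A+(pe^{-L})^{1/2}\|h\|_P .
\]
\end{theorem}

The same construction yields spectral decay for the part of the kernel covariance that is explained by types. Following \cite{SV}, let $\sigma^2(T,m)$ be the sum of the eigenvalues of $T$ after the first $m$.

\begin{corollary}[Spectrum between types]\label{cor:spec}
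Suppose Assumption~\ref{as:logit} holds and $k$ is label-invariant. Let $T_\Theta$ be the second moment operator of $\E(k_X\mid\theta)\in H$. Then $\sigma^2\{T_\Theta,(N+1)^d\}\le C\kappa^2p^2e^{-c\sqrt N}$ for all $N\ge1$.
\end{corollary}

Invariance can be dropped if the labels carry no information and the RKHS norm is controlled.

\begin{corollary}[Arbitrary kernels with uninformative labels]\label{cor:any}
Suppose Assumption~\ref{as:logit} holds. Let $k$ be any kernel with $k(x,x)\le1$, let $B\ge p$, and let $N=\lceil C\log B\log p\rceil$. For all but a fraction $1/B$ of relabelings $\sigma$, every $h\in H$ with $\|h\|_H\le B$ satisfies $e_N(\overline{h_\sigma})\le(1+\|h_\sigma\|_P)/p$, where $h_\sigma=h(\cdot\,\sigma)$.
\end{corollary}

KRR satisfies $\|\hat f\|_H\le\lambda^{-1/2}$, so this covers every $\lambda\ge B^{-2}$.

\subsection{The sample regularizes the fit}

Theorem~\ref{thm:smooth} leaves room for an extremely small penalty to help. The following result rules this out for label-invariant kernels.

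\begin{proposition}[Norm of a kernel expansion]\label{prop:norm}
Suppose Assumption~\ref{as:logit} holds and $\log n\le c\sqrt p$. Fix a dictionary. With probability at least $1-1/n$, every kernel expansion $h$ satisfies
\[
\|h\|_A\le p^{C\log n}\big\{\|h\|_P+\max_i|h(X_i)|\big\}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:smooth} with $L=3\log p$, so that $(pe^{-L})^{1/2}=1/p$, and insert Proposition~\ref{prop:norm}. If the constant in $N$ is large enough, then $CL^de^{-cN/L}p^{C\log n}\le1/(np)$.
\end{proof}

\section{Discussion: Latent structure and the choice of kernel}

Latent low dimension alone does not make KRR effective on rankings. Under Assumption~\ref{as:logit}, the covariance between types has rapidly decaying eigenvalues for every label-invariant kernel. The decay is so rapid that thresholds and general Lipschitz effects cannot be learned at a polynomial rate. Fast spectral decay is thus not evidence that the bias is small. Kernels built from school characteristics, or learned from the rankings beyond the choices in Definition~\ref{def:est}, fall outside the barrier.

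Our constants are large, so the results describe growth in $p$ and give no numerical conclusion for $25$ schools. We leave open the factor $\log^2p$, other shock distributions, and the optimal width of a band over all rankings.

\appendix
\section{Smoothing inequality}

\paragraph{Overview.} We bound the convolution norm by a permanent. We then check that the mixed logit, continued to complex types, meets the hypotheses of Proposition~\ref{prop:complex}.

\begin{proof}[Proof of Proposition~\ref{prop:complex}]
\emph{Step 1: a Gram matrix.} Since $\rk(u\circ\sigma)=\rk(u)\sigma$, a change of variables gives
\[
\sum_xQ(x)\psi(x\sigma)=\int_{[0,1]^p}1_{F^p}(u)\,\psi\{\rk(u)\}\prod_j\tilde q_{\sigma(j)}(u_j)\,du .
\]
The function $1_{F^p}\cdot(\psi\circ\rk)$ has squared $L^2$ norm at most $\sum_x|\psi(x)|^2/p!$. Let $\tilde G$ be the Gram matrix of the $\tilde q_j$ in $L^2[0,1]$. For a $p\times p$ matrix $G$, define $\Gamma(G)_{\sigma\tau}=\prod_jG_{\sigma(j)\tau(j)}$. Then $\Gamma(\tilde G)$ is the Gram matrix of the products in the display. Summing the squared modulus of the display over $\sigma$ gives
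\[
\|Q\|_*^2\le\|\Gamma(\tilde G)\|_{\rm op}/p!.
\]

\emph{Step 2: domination by a positive matrix.} Put $\varepsilon=\delta^2/6\le1/6$. Let $G$ and $E$ be the Gram matrices of $(q_j)$ and $(\tilde q_j-q_j)$, and let $J$ be the matrix of ones. Each $q_j$ and $\tilde q_j$ integrates to one, so $G-J$ and $\tilde G-J$ are the Gram matrices of $(q_j-1)$ and $(\tilde q_j-1)$. Young's inequality and $E\preceq E+\bar E$ give
\[
0\preceq\tilde G\preceq G':=J+(1+\varepsilon)(G-J)+2(1+1/\varepsilon)\operatorname{Re}E .
\]
The hypotheses imply
\[
\textstyle|E_{jl}|\le\varepsilon^2G_{jl},\qquad G_{jl}\ge(\int\min_iq_i)^2\ge\delta^2,\qquad\tr G/p\le\int\max_iq_i\le1/\delta .
\]
Therefore $G'_{jl}\ge(1+\varepsilon)(1-2\varepsilon)G_{jl}-\varepsilon\ge\delta^2/2$ and $\tr G'/p\le2/\delta$. Both $G-J$ and $E$ annihilate the vector of ones. So $G'/p$ is positive semidefinite and doubly stochastic, with entries at least $\delta^2/(2p)$. Its eigenvalues are $\nu_1=1$ and $\nu_2,\dots,\nu_p\in[0,1-\delta^2/2]$.

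The matrix $\Gamma(G)$ is a principal submatrix of $G^{\otimes p}$, so $\Gamma(\tilde G)\preceq\Gamma(G')$. The latter is symmetric with positive entries, and each of its rows sums to $\per G'$. Hence $\|Q\|_*^2\le\per G'/p!$.

\emph{Step 3: the permanent.} We follow \cite{HNW}. Let $\xi$ be a circular complex Gaussian vector with covariance $G'$. Then $p^{-1}\sum_j|\xi_j|^2$ has the law of $\sum_i\nu_iZ_i$, with independent standard exponentials $Z_i$. By Wick's formula and the inequality of arithmetic and geometric means,
\[
\per G'=\E\prod_j|\xi_j|^2\le\E\Big(\sum_i\nu_iZ_i\Big)^p=p!\sum_{l_1+\dots+l_p=p}\prod_i\nu_i^{l_i}\le p!\prod_{i\ge2}\frac1{1-\nu_i}.
\]
The last product is at most $\exp\{\sum_{i\ge2}\nu_i/(1-\nu_i)\}\le\exp(4/\delta^3)$.
\end{proof}

\paragraph{Notation.} Put $w_j=e^{v_j(\theta)}$, which lies in $[e^{-V},e^V]$ for real $\theta$. Given $\theta$, the clocks $\zeta_j=e^{-v_j(\theta)-\epsilon_j}$ are independent exponentials with rates $w_j$, and $X$ orders them from smallest to largest. Their densities satisfy
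\begin{equation}\label{eq:env}
e^{-V}\exp(-e^Vt)\le w_je^{-w_jt}\le e^V\exp(-e^{-V}t).
\end{equation}
Let $\Phi_\theta(t)=p^{-1}\sum_je^{-w_jt}$ and $U_j=\Phi_\theta(\zeta_j)$. Then $X=\rk(U)$, and the laws of the $U_j$ average to the uniform law. Define
\[
Q_\theta(x)=\Pr(X=x,\ \min_jU_j\ge e^{-L}\mid\theta).
\]
The discarded event has conditional probability at most $pe^{-L}$.

\begin{lemma}\label{lem:poly}
There are functions $Q^N_\theta:S\to\R$, polynomial in $\theta$ of degree at most $N$ in each coordinate, with $\sup_{\theta\in\Theta}\|Q_\theta-Q^N_\theta\|_*\le CL^de^{-cN/L}$.
\end{lemma}

\begin{proof}
\emph{Step 1: normalized densities.} For real $\theta$, let $t_\theta(s)$ solve $\Phi_\theta(t)=s$, and set
\[
q_{j,\theta}(s)=\frac{w_je^{-w_jt_\theta(s)}}{p^{-1}\sum_lw_le^{-w_lt_\theta(s)}}\quad(s\ge e^{-L}),\qquad
q_{j,\theta}(s)=e^Le^{-w_jt_\theta(e^{-L})}\quad(s<e^{-L}).
\]
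This is the density of $U_j$, replaced by its average on $[0,e^{-L})$. Thus $\int q_{j,\theta}=1$ and $p^{-1}\sum_jq_{j,\theta}=1$. Integrating \eqref{eq:env} shows that $\int\min_jq_{j,\theta}\ge\delta$ and $\int\max_jq_{j,\theta}\le1/\delta$ with $\delta=e^{-2V}$. Indeed, the change of variables preserves both integrals, and averaging can only improve the bounds. Moreover, $Q_\theta$ has the form in Proposition~\ref{prop:complex} with $F=[e^{-L},1]$.

\emph{Step 2: complex types.} Let $\eta>0$ be a small constant. Fix $\theta_0\in\Theta$ and $s\in[e^{-L},1]$, and write $w^0_j=w_j(\theta_0)$ and $t_0=t_{\theta_0}(s)\in[0,e^VL]$. Consider complex $\theta$ and $\tau$ with $|\theta-\theta_0|<\eta^2/L$ and $|\tau|\le\eta$. Cauchy's estimate gives $|w_j(\theta)-w_j^0|\le C\eta^2/L$, so
\begin{equation}\label{eq:pert}
e^{-w_j(\theta)(t_0+\tau)}=e^{-w^0_jt_0}\{1-w^0_j\tau+O(\eta^2)\}.
\end{equation}
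Averaging over $j$ gives $\Phi_\theta(t_0+\tau)/s-1=-\bar w\tau+O(\eta^2)$, where $\bar w\ge e^{-V}$ is a weighted mean of the $w^0_j$. By Rouch\'e's theorem, the left side has exactly one zero in $|\tau|<\eta$. This zero is holomorphic in $\theta$ and continuous in $s$. For real $\theta$ it is real, by conjugation, and so it equals $t_\theta(s)-t_0$.

This extends $t_\theta(s)$ to the complex ball. By \eqref{eq:pert}, every term in the definition of $q_{j,\theta}$ is its value at $\theta_0$ times $1+O(\eta)$. Hence $q_{j,\theta}$ also extends, with $|q_{j,\theta}-q_{j,\theta_0}|\le C\eta\,q_{j,\theta_0}$. The two normalizations persist by the identity theorem. For small $\eta$, Proposition~\ref{prop:complex} shows that $Q_\theta$ extends holomorphically to the ball with $\|Q_\theta\|_*\le C$. Two such extensions agree at the real points of their common domain, and hence on all of it. So $Q_\theta$ is holomorphic and bounded on the $(\eta^2/L)$-neighborhood of $\Theta$.

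\emph{Step 3: Chebyshev expansion.} This neighborhood contains the product of $d$ closed Bernstein ellipses with parameter $1+c/L$. By Cauchy's formula, the Chebyshev coefficient of $Q_\theta$ with index $(l_1,\dots,l_d)$ has $\|\cdot\|_*$ norm at most $C(1+c/L)^{-l_1-\dots-l_d}$. Truncate to $\max_il_i\le N$ and sum the geometric series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
By Cauchy--Schwarz, $|\bar h(\theta)-\sum_xQ_\theta(x)h(x)|^2\le pe^{-L}\E\{h(X)^2\mid\theta\}$. By Lemma~\ref{lem:poly}, $\sum_xQ_\theta(x)h(x)$ is within $CL^de^{-cN/L}\|h\|_A$ of the polynomial $\sum_xQ^N_\theta(x)h(x)$. Take norms in $L^2(\mu)$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:spec} and~\ref{cor:any}]
For a label-invariant kernel, \eqref{eq:A} and duality give $\|\sum_xQ(x)k_x\|_H\le\kappa\|Q\|_*$ for real $Q$. So $\E(k_X\mid\theta)$ is within $\kappa(pe^{-L}+CL^de^{-cN/L})$ of $\sum_xQ^N_\theta(x)k_x$, which stays in a subspace of dimension at most $(N+1)^d$. Taking $L=\sqrt N$ proves Corollary~\ref{cor:spec}.

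For Corollary~\ref{cor:any}, take $L=3\log p$ and choose the constant in $N$ so that $D_\theta=Q_\theta-Q^N_\theta$ has $\|D_\theta\|_*^2\le B^{-5}$. With $\sigma$ uniform, the kernel $\E_\sigma k(x\sigma,x'\sigma)$ is label-invariant with diagonal at most one. Hence $\E_\sigma\|\sum_xD_\theta(x)k_{x\sigma}\|_H^2\le B^{-5}$. By Markov's inequality, $\int\|\sum_xD_\theta(x)k_{x\sigma}\|_H^2\,d\mu\le B^{-4}$ outside a fraction $1/B$ of relabelings. For these $\sigma$, the function $\sum_xD_\theta(x)h_\sigma(x)$ has $L^2(\mu)$ norm at most $1/B\le1/p$. Conclude as in Theorem~\ref{thm:smooth}.
\end{proof}

\section{Norm of a kernel expansion}

\paragraph{Overview.} We split the kernel by representations. The large ones give a nearly diagonal Gram matrix, so that part of the fit is controlled by the fitted values. On the small ones, the $L^2(P)$ norm controls the function everywhere.

\paragraph{Notation.} We use standard facts about the symmetric group \cite{Diaconis,Sagan}. Its irreducible representations $\rho_\alpha$ are real and are indexed by partitions $\alpha$ of $p$. The dimension $D_\alpha$ counts standard tableaux of shape $\alpha$ and is given by the hook formula. The conjugate partition $\alpha'$ corresponds to $\sgn\otimes\rho_\alpha$. By Young's rule, the matrix coefficients with $\alpha_1\ge p-K$ lie in the span of the indicators
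\begin{equation}\label{eq:junta}
1\{x(j_1)=t_1,\dots,x(j_K)=t_K\}.
\end{equation}
In particular $\sum_{\alpha_1\ge p-K}D_\alpha^2\le p^{2K}$. The sum of all transpositions acts on $\rho_\alpha$ as the sum of (column minus row) over the cells of $\alpha$, which is at most $p(\alpha_1-1)/2$.

Fix an integer $1\le K\le\sqrt p$. Call $\alpha$ \emph{low} if $\max(\alpha_1,\alpha'_1)\ge p-K$, and \emph{high} otherwise. We take $p$ to be large, as $1\le\log n\le c\sqrt p$ ensures.

\begin{lemma}\label{lem:high}
If $\alpha$ is high and $u,u'$ are unit vectors, then $\E|\langle\rho_\alpha(X)u,u'\rangle|\le2e^{-cK}$.
\end{lemma}

\begin{proof}
\emph{Step 1: $D_\alpha\ge p^{K/6}$.} By conjugation, assume $\alpha_1\ge\alpha_1'$. If $\alpha_1<p^{2/3}$, all hooks are at most $2p^{2/3}$, so $D_\alpha\ge\{p^{1/3}/(2e)\}^p\ge p^{K/6}$. Otherwise, consider a subdiagram consisting of the first row and $K$ further cells. Put $1,\dots,K$ at the start of its first row. Any $K$ of the remaining $\alpha_1$ numbers can then fill the lower cells. Every standard tableau of the subdiagram extends to $\alpha$, so $D_\alpha\ge\binom{\alpha_1}K\ge(\alpha_1/K)^K\ge p^{K/6}$.

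\emph{Step 2: a hidden symmetry.} By \eqref{eq:env}, the clocks can be generated as follows. Put each school in a set $R$ independently with probability $e^{-2V}$. Give the schools in $R$ i.i.d.\ exponential clocks of rate $e^V$, and draw the other clocks from the residual laws. Given $R$, the law of $X$ is invariant under $X\mapsto X\sigma$ for permutations $\sigma$ supported on $R$. For any orthogonal representation $\rho$, let $\Pi_R$ be the average of $\rho(\sigma)$ over those $\sigma$. It is an orthogonal projection, and $\E\{\rho(X)\mid R\}=\E\{\rho(X)\mid R\}\Pi_R$. With $\Lambda=\E\Pi_R\succeq0$, unit vectors $y,y'$ therefore satisfy
\begin{equation}\label{eq:noise}
|\E\langle\rho(X)y,y'\rangle|\le\E|\Pi_Ry|\le\langle y,\Lambda y\rangle^{1/2}.
\end{equation}
Here $\Lambda=\sum_\sigma\omega(\sigma)\rho(\sigma)$ for a conjugation invariant law $\omega$ on $S$. On an irreducible representation $\rho_\chi$ it is a scalar $\Lambda_\chi\in[0,1]$.

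\emph{Step 3: $\Lambda_\chi\le e^{-c(p-\chi_1)}$.} We use the following consequence of \cite[Lemmas 3.4 and 5.8]{Tropp}: independent random matrices $0\preceq A_i\preceq I$ satisfy
\[
\textstyle\E\tr\exp(-\sum_iA_i)\le\tr\exp(-\frac12\sum_i\E A_i).
\]
Write $R=R_1\cup R_2$, where $R_1$ and $R_2$ are independent and contain each school independently with probability $\beta\ge e^{-2V}/2$. Let $B_{jl}=\{I-\rho_\chi((j\,l))\}/(2p)$ and $B_{jj}=0$, so that $0\preceq B_{jl}\preceq I/p$. The matrix $\sum_{j\in R_1,l\in R_2}B_{jl}$ vanishes on the range of $\Pi_R$. Applying the trace inequality first over $R_1$ and then over $R_2$,
\[
D_\chi\Lambda_\chi=\E\tr\Pi_R\le\E\tr\exp\Big(-\sum_{j\in R_1,\,l\in R_2}B_{jl}\Big)\le\tr\exp\Big(-\frac{\beta^2}4\sum_{j,l}B_{jl}\Big).
\]
Finally, $\sum_{j,l}B_{jl}$ is a scalar, and it is at least $\{p(p-1)-p(\chi_1-1)\}/(2p)=(p-\chi_1)/2$.

\emph{Step 4: amplification.} For $t=\lceil C\log p\rceil$, Fourier inversion bounds the $t$-fold convolution of $\omega$:
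\[
p!\,\omega^{*t}(\sigma)\le\sum_\chi D_\chi^2\Lambda_\chi^t\le\sum_{l\ge0}p^{2l}e^{-clt}\le2 .
\]
Use \eqref{eq:noise} with $\rho=\rho_\alpha\otimes\rho_\alpha$, $y=u\otimes u$ and $y'=u'\otimes u'$. Jensen's inequality for the spectral measure of $\Lambda$, followed by Schur orthogonality, gives
\[
\big\{\E\langle\rho_\alpha(X)u,u'\rangle^2\big\}^{2t}\le\langle y,\Lambda y\rangle^t\le\langle y,\Lambda^ty\rangle=\sum_\sigma\omega^{*t}(\sigma)\langle\rho_\alpha(\sigma)u,u\rangle^2\le\frac2{D_\alpha}.
\]
By Step 1, $\E|\langle\rho_\alpha(X)u,u'\rangle|\le(2p^{-K/6})^{1/(4t)}\le2e^{-cK}$.
\end{proof}

\begin{lemma}\label{lem:low}
If $h$ is a linear combination of matrix coefficients of low representations, then $\|h\|_A\le p^{CK}\|h\|_P$.
\end{lemma}

\begin{proof}
These functions form an invariant space of dimension at most $2p^{2K}$. Under the inner product of the uniform law, the space is an RKHS whose kernel is label-invariant, with diagonal equal to the dimension. So \eqref{eq:A} gives $\|h\|_A\le2p^K\|h\|_\infty$, and it remains to bound $\|h\|_\infty$.

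Write $h=h_1+\sgn\cdot h_2$, with $h_1$ and $h_2$ in the span of \eqref{eq:junta}. Let $\mathcal B_t$ be the set of products of at most $t$ transpositions. Any involution factors as $\iota=\tau_0\tau_1\cdots\tau_l$ with disjoint supports, where $\tau_0\in\mathcal B_1$ and each other $\tau_i$ is a product of two disjoint transpositions. For fixed $x$, consider the function
\[
y\in\{0,1\}^l\mapsto h(x\tau_0\tau_1^{y_1}\cdots\tau_l^{y_l}).
\]
The sign of the argument is constant, and each indicator \eqref{eq:junta} depends on at most $K$ bits. So this function is a multilinear polynomial of degree at most $K$. It has at most $p^K$ coefficients, each a signed sum of at most $2^K$ values at points with at most $K$ ones. Evaluating at $y=(1,\dots,1)$ gives
\[
|h(x\iota)|\le(2p)^K\max_{\sigma\in\mathcal B_{2K+1}}|h(x\sigma)|.
\]
Every permutation is a product of two involutions, and $\iota\sigma=\sigma\iota'$ for the involution $\iota'=\sigma^{-1}\iota\sigma$. Two applications of the display therefore give, for every $x$,
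\begin{equation}\label{eq:remez}
\|h\|_\infty\le(2p)^{2K}\sum_{\sigma\in\mathcal B_{4K+2}}|h(x\sigma)|.
\end{equation}

In the likelihood $\exp(p\,\ell_x)$, swapping two schools changes the $t$-th denominator by a factor of at most $1+e^{2V}/(p-t+1)$ in either direction. The product of these factors is at most $p^C$. Hence $P(x)\le p^{CK}P(x\sigma)$ for $\sigma\in\mathcal B_{4K+2}$. Average \eqref{eq:remez} over $x\sim P$ and use $|\mathcal B_t|\le p^{2t}$ to obtain $\|h\|_\infty\le p^{CK}\E|h(X)|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Take $K=\lceil C\log n\rceil\le\sqrt p$. For a label-invariant $k$, split the representation on $H$ orthogonally into its low and high parts. This splits $k=k^{\rm lo}+k^{\rm hi}$ into label-invariant kernels. They are Fourier projections of $k$, so they depend linearly on $k$. Let $\kappa_{\rm hi}^2$ be the diagonal of $k^{\rm hi}$. Decomposing the high part into irreducibles gives
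\[
k^{\rm hi}(x,x')=\sum_s\langle\rho_s(x)\rho_s(x')^{-1}u_s,u_s\rangle,\qquad\sum_s|u_s|^2=\kappa_{\rm hi}^2,
\]
with every $\rho_s$ high. By Lemma~\ref{lem:high}, applied conditionally on $X_l$, we have $\E|k^{\rm hi}(X_i,X_l)|\le2e^{-cK}\kappa_{\rm hi}^2$ for $i\ne l$. By Markov's inequality, with probability at least $1-4n^2e^{-cK}\ge1-n^{-3}$, the absolute off-diagonal entries of the Gram matrix $\mathbf K^{\rm hi}$ sum to at most $\kappa^2_{\rm hi}/2$. In that case
\begin{equation}\label{eq:gram}
\mathbf K\succeq\mathbf K^{\rm hi}\succeq\tfrac12\kappa_{\rm hi}^2I .
\end{equation}
With probability at least $1-1/n$ this holds for every kernel in the dictionary, and then for all nonnegative combinations.

Let $h=h^{\rm lo}+h^{\rm hi}$ be a kernel expansion, with vector of fitted values $\mathbf h$. If $\kappa_{\rm hi}=0$, then $h^{\rm hi}=0$. Otherwise \eqref{eq:gram} gives $\|h\|_H^2=\mathbf h^\top\mathbf K^{-1}\mathbf h\le2|\mathbf h|^2/\kappa_{\rm hi}^2$. In both cases, \eqref{eq:A} applied to $k^{\rm hi}$ yields
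\[
\|h^{\rm hi}\|_\infty\le\|h^{\rm hi}\|_A\le\sqrt{2n}\,\max_i|h(X_i)|.
\]
By Lemma~\ref{lem:low}, $\|h^{\rm lo}\|_A\le p^{CK}(\|h\|_P+\|h^{\rm hi}\|_\infty)$. Add the two bounds.
\end{proof}

\section{Rates for kernel estimators}

\paragraph{Notation.} Assumptions~\ref{as:logit} and~\ref{as:id} hold from here on, so $|z_j|\le V$. Let $|u|_\circ$ be the $|\cdot|_p$ norm of $u$ after its mean is subtracted. Put
\[
m_j(v)=\frac1p\sum_l\tanh\frac{v_j-v_l}2 .
\]
Then $m(v)$ is the gradient of $\Psi$ for $\langle\cdot,\cdot\rangle_p$, and $m_\theta:=m\{v(\theta)\}$ equals $\E\{r(X)\mid\theta\}$. The entries of $m(v)$ and of $r(x)$ sum to zero. Let $W(x)=p^{-1}\sum_jr_j(x)z_j\in\R^d$, and let $\Delta^2=\E\{g(\theta)-f_0(X)\}^2$.

\begin{lemma}\label{lem:id}
\begin{enumerate}
\item[(i)] For $v,v'\in[-V,V]^p$, $\langle m(v)-m(v'),v-v'\rangle_p\ge c|v-v'|_\circ^2$.
\item[(ii)] Both $|m_\theta-m_{\theta'}|_p$ and $|\bar W(\theta)-\bar W(\theta')|$ are at least $c|\theta-\theta'|$.
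\item[(iii)] Given $\theta$, $\langle u,r(X)-m_\theta\rangle_p$ is sub-Gaussian with variance proxy $C|u|_p^2/p$, for each $u\in\R^p$.
\item[(iv)] $\Delta\le Cp^{-1/2}$ if $g$ is $1$-Lipschitz, and $\Delta\le Cp^{-1/4}$ if $g=1\{\theta_1>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), put $u=v-v'$ and symmetrize over $(j,l)$. Since $\tanh'\ge c$ on $[-V,V]$, the left side is at least $cp^{-2}\sum_{j,l}(u_j-u_l)^2=2c|u|_\circ^2$.

For (ii), take $v=v(\theta)$ and $v'=v(\theta')$. Then $|v-v'|_\circ$ is of order $|\theta-\theta'|$, and the left side of (i) equals $\{\bar W(\theta)-\bar W(\theta')\}^\top(\theta-\theta')$. Apply Cauchy--Schwarz to each of the two expressions.

For (iii), changing $\epsilon_j$ moves $r_j$ by at most $2$ and every other $r_l$ by at most $2/p$. It therefore moves $\langle u,r\rangle_p$ by at most $2(|u_j|+|u|_p)/p$. The squares of these bounds sum to at most $16|u|_p^2/p$, so the bounded differences inequality applies.

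For (iv), let $\check\theta(x)$ minimize $|\bar W(\cdot)-W(x)|$ over $\Theta$. By (ii) and (iii), $\E\{|\check\theta(X)-\theta|^2\mid\theta\}\le C/p$. Since $f_0(X)$ is the best predictor of $g(\theta)$ from $X$, we have $\Delta^2\le\E[g(\theta)-g\{\check\theta(X)\}]^2$. This is at most $C/p$ in the Lipschitz case. For the threshold it is at most $\E\min\{1,C/(p\theta_1^2)\}\le Cp^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
By Jensen's inequality, $\|g-\bar h\|_{L^2(\mu)}\le\Delta+\|h-f_0\|_P$ for every $h$. Combine this with Theorem~\ref{thm:main} and $\|\hat f\|_P\le1+\|\hat f-f_0\|_P$ to obtain
\begin{equation}\label{eq:lower}
2\|\hat f-f_0\|_P\ge e_N(g)-\Delta-4/p .
\end{equation}
The density of $\mu$ is bounded below, so we may bound $e_N(g)$ by approximation in $\theta_1\in[-1,1]$ with the other coordinates fixed.

In case (a), let $\mathsf P_l$ be the Legendre polynomials. For odd $l$, the $l$-th orthonormal coefficient of the threshold is $\sqrt{l+1/2}\,\{\mathsf P_{l-1}(0)-\mathsf P_{l+1}(0)\}/(2l+1)$. It has order $1/l$, because $\mathsf P_{2t}(0)=(-1)^t\binom{2t}t4^{-t}$. Hence $e_N(g)\ge cN^{-1/2}$.

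In case (b), $g$ has $2N$ periods, and a polynomial of degree $N$ keeps one sign on at least $N$ of them. On half of each such period the error is at least $|g|$. Hence $e_N(g)\ge c/N$.

By hypothesis, $N$ is at most a small multiple of $\sqrt p$. By Lemma~\ref{lem:id}(iv), the right side of \eqref{eq:lower} is then at least $e_N(g)/2$ in both cases. A covering band has $w\ge|\hat f-f_0|$ pointwise.

For the last claim, let $N'$ be a small multiple of $\sqrt p$. Then $e_{N'}(\bar f_0)\ge e_{N'}(g)-\Delta\ge p^{-1/4}$. Apply Theorem~\ref{thm:smooth} to $f_0$ with $L=3\log p$, and use \eqref{eq:A}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mallows}]
The Mallows kernel has features $e^{-\gamma/2}(\gamma^l/l!)^{1/2}\phi(x)^{\otimes l}$, $l\ge0$. By Taylor expansion, $\cos\{u^\top\phi(x)\}$ and $\sin\{u^\top\phi(x)\}$ have squared $H$ norm at most $\exp(\gamma+|u|^2/\gamma)$. Also
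\[
W(x)=p^{-2}\sum_{j<l}(z_j-z_l)\sgn\{x(l)-x(j)\}
\]
is the image of $\phi(x)$ under a linear map of norm at most $V$.

By Lemma~\ref{lem: id}(ii) and Lipschitz extension, $g=\psi\circ\bar W$ for a bounded $C$-Lipschitz function $\psi$ on $\R^d$ with period $4V$ in each coordinate. Jackson's theorem provides a trigonometric polynomial $\psi_\gamma$, of degree at most $\gamma$ in each coordinate, with $\|\psi-\psi_\gamma\|_\infty\le C/\gamma$. It has $O(\gamma^d)$ bounded coefficients. So $h=\psi_\gamma\circ W$ has $\|h\|_H^2\le Ce^{C\gamma}\le Cn^{1/6}$ when the constant in $\gamma$ is small. By Lemma~\ref{lem:id}(iii),
\[
\|h-f_0\|_P\le[\E\{h(X)-g(\theta)\}^2]^{1/2}\le C(1/\gamma+p^{-1/2}).
\]

Let $f_\lambda$ minimize $\E\{Y-f(X)\}^2+\lambda\|f\|_H^2$. Then $\|f_\lambda-f_0\|_P^2\le\|h-f_0\|_P^2+\lambda\|h\|_H^2$. With $\hat T=n^{-1}\sum_ik_{X_i}\otimes k_{X_i}$, the normal equations give
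\[
\hat f-f_\lambda=(\hat T+\lambda)^{-1}\frac1n\sum_i\big[\{Y_i-f_\lambda(X_i)\}k_{X_i}-\lambda f_\lambda\big].
\]
The summands are centered, with second moment at most $\E\{Y-f_\lambda(X)\}^2\le1$. Hence $\E\|\hat f-f_\lambda\|_P^2\le\E\|\hat f-f_\lambda\|_H^2\le1/(n\lambda^2)$. Substitute $\lambda=n^{-1/3}$.
\end{proof}

\section{Uniform confidence band}

\paragraph{Overview.} We show that $\hat d$ recovers distances between types. We then show that every ranking, however atypical, pins down a type.

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Both estimators take values in $[-1,1]$, so for the upper bounds we may assume that $b$ is below a small constant. Let $(\theta_0,X_0)$ be an independent student. In this proof, subscripts on $\theta$ index students. Note that $M\ge nb^d\ge b^{-2}\log n$. We use four events, each of which fails with probability at most $1/(4n)$.

\emph{Step 1: counts and correlations.} Partition $\Theta$ into congruent cubes with diameter between $b/2$ and $b$. By Chernoff's inequality, on the first event each cube contains between $cM\ge3$ and $CM$ of the sampled types. Next write
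\[
s_{it}-\langle m_{\theta_i},m_{\theta_t}\rangle_p=\langle r(X_i)-m_{\theta_i},r(X_t)\rangle_p+\langle m_{\theta_i},r(X_t)-m_{\theta_t}\rangle_p .
\]
By Lemma~\ref{lem:id}(iii), on the second event this is at most $C\sqrt{\log n/p}\le Cb$ in absolute value for all $i\ne t$.

\emph{Step 2: distances.} The first two derivatives of $\theta\mapsto m_\theta$ are bounded in $|\cdot|_p$. Fix $\theta\ne\theta'$ and put $u=(m_\theta-m_{\theta'})/|\theta-\theta'|$, so that $c\le|u|_p\le C$. We claim that $|\langle u,m_\vartheta\rangle_p|\ge c$ for some $\vartheta\in\Theta$.

Let $\eta$ be a small constant. If $|\theta-\theta'|\ge\eta$, then $\langle u,m_\theta-m_{\theta'}\rangle_p\ge c\eta$. Otherwise take $\vartheta'=(1-\eta)\theta$ and $\vartheta=\vartheta'+\eta(\theta-\theta')/|\theta-\theta'|$, which lie in $\Theta$. Taylor's theorem gives $(m_\vartheta-m_{\vartheta'})/\eta=u+O(\eta)$, so $\langle u,m_\vartheta-m_{\vartheta'}\rangle_p\ge c\eta$. In either case one of the two points proves the claim.

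Every point of $\Theta$ is within $b$ of three sampled types. The claim and Step 1 therefore give
\[
c|\theta_i-\theta_l|-Cb\le\hat d(i,l)\le C|\theta_i-\theta_l|+Cb .
\]
More than $M$ sampled types lie within $Cb$ of $\theta_i$. It follows that $\mathcal N_i\subseteq\mathcal O_i:=\{1\le l\le n:|\theta_l-\theta_i|\le C'b\}$ for a larger constant $C'$, and $|\mathcal O_i|\le CM$.

\emph{Step 3: outcomes.} Given all types and rankings, the neighborhoods are fixed, and the variables $Y_l-g(\theta_l)$ are independent and centered. By Hoeffding's inequality, on the third event
\begin{equation}\label{eq:ghat}
\max_{0\le i\le n}|\hat g_i-g(\theta_i)|\le C'b+C\sqrt{\log n/M}\le Cb .
\end{equation}
Since $f_0(X_0)=\E\{g(\theta_0)\mid X_0\}$, we obtain $\E\|\tilde f-f_0\|_P^2\le\E\{\hat g_0-g(\theta_0)\}^2\le Cb^2+4/n\le Cb^2$.

For the minimax claim, let $Y=\pm1$ be independent of $X$ given $\theta$, and reveal the types and utilities to the analyst. Any estimator $h$ of $f_0$ gives the estimator $\bar h$ of $g$, with error at most $\|h-f_0\|_P+Cp^{-1/2}$. The minimax $L^2$ error for Lipschitz regression in dimension $d$ is at least $cn^{-1/(d+2)}$ \cite{Stone}. When $p\ge Cn^{2/(d+2)}$, the same order is therefore a lower bound for $f_0$, while $b\le C\sqrt{\log n}\,n^{-1/(d+2)}$. This proves (a).

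\emph{Step 4: utilities.} The neighborhoods depend on the rankings, so we bound all candidate neighborhoods at once. Condition on the types, and fix $\mathcal N\subseteq\mathcal O_i$ of size $M$ and $|u|_p=1$. The average of $\langle u,r(X_l)-m_{\theta_l}\rangle_p$ over $\mathcal N$ has variance proxy $C/(pM)$. Take a union bound over $i$, over at most $2^{CM}$ subsets, and over a $\frac12$-net of at most $5^p$ unit vectors. On the resulting fourth event,
\[
|\hat m_i-m_{\theta_i}|_p\le Cb+C\Big(\frac{M+p+\log n}{pM}\Big)^{1/2}\le Cb\qquad(1\le i\le n).
\]
Lemma~\ref{lem:id}(i) and the first order condition for $\hat v_i$ give
\[
c|\hat v_i-v(\theta_i)|_\circ^2\le\langle m(\hat v_i)-m_{\theta_i},\hat v_i-v(\theta_i)\rangle_p\le\langle\hat m_i-m_{\theta_i},\hat v_i-v(\theta_i)\rangle_p .
\]
The entries of $\hat m_i-m_{\theta_i}$ sum to zero, so $|\hat v_i-v(\theta_i)|_\circ\le Cb$.

\emph{Step 5: the likelihood of an arbitrary ranking.} Fix any $x\in S$. On $[-V,V]^p$,
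\[
p\,|\partial_j\ell_x(v)|\le1+e^{2V}\sum_{t\le x(j)}\frac1{p-t+1}\le C\log\frac{ep}{p-x(j)+1}.
\]
The right side has bounded mean square over $j$. Since $\ell_x$ is unchanged when a constant is added to $v$, it follows that $|\ell_x(v)-\ell_x(v')|\le C|v-v'|_\circ$.

Abbreviate $\ell_x(\theta)=\ell_x\{v(\theta)\}$. Its negative Hessian is the average over $t$ of the covariance of $z_j$ under the logit weights on $\{j:x(j)\ge t\}$. Each weight is at least $e^{-2V}/p$. In a unit direction $y$, the $t$-th variance is therefore at least
\[
\frac{e^{-4V}}{2p^2}\sum_{j,l:\ x(j),x(l)\ge t}\{y^\top(z_j-z_l)\}^2\ge e^{-4V}\Big\{\frac1V-\frac{4V^2(t-1)}p\Big\}.
\]
This exceeds a positive constant for a constant share of the indices $t$. So $\ell_x$ is strongly concave in $\theta$, uniformly in $x$. Its maximizer $\theta_x$ over $\Theta$ satisfies
\begin{equation}\label{eq:curv}
c|\theta-\theta_x|^2\le\ell_x(\theta_x)-\ell_x(\theta)\le C|\theta-\theta_x|\qquad(\theta\in\Theta).
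\end{equation}
The upper bound gives $\int\exp[p\{\ell_x(\theta)-\ell_x(\theta_x)\}]\,d\mu\ge cp^{-d}$. The lower bound then gives $\Pr(|\theta-\theta_x|>s\mid X=x)\le Cp^de^{-cps^2}$ for $s>0$. Hence $|f_0(x)-g(\theta_x)|\le C\sqrt{\log p/p}\le C\sqrt b$.

\emph{Step 6: coverage.} Some sampled type lies within $b$ of $\theta_x$. By Steps 4 and 5, $|\ell_x(\hat v_i)-\ell_x(\theta_i)|\le Cb$ for all $1\le i\le n$. Therefore $\ell_x(\theta_{i(x)})\ge\ell_x(\theta_x)-Cb$, and \eqref{eq:curv} gives $|\theta_{i(x)}-\theta_x|\le C\sqrt b$. Together with \eqref{eq:ghat} and Step 5, this shows $|\check f(x)-f_0(x)|\le C\sqrt b$. The four events do not depend on $x$, which proves (b).
\end{proof}

\end{document}
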